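# Online Energy Storage Management without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Liaghat, Qin and Saberi (APPROX 2016) gave competitive algorithms for routing online power supplies through a flow network with decaying storage, when marginal utilities lie between two positive bounds. We give short proofs of their upper bounds that use no dual program.

Their most general theorem concerns public storage, offline demands, concave utilities and production costs $az^\rho$, with $\rho>1$ bounded away from 1. We derive it from a single telescoping sum, and remove the factor $\rho^{\rho/(\rho-1)}$ from its competitive ratio. For private storage, renewable supplies and online demands, we improve their ratio for uniform utilities from 3 to 2 and recover their logarithmic ratio for concave utilities.

**Keywords and phrases** Online Algorithms, Energy Storage, Routing, Greedy Algorithms, Diminishing Returns

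## 1 Introduction

A grid that depends on wind and sunlight must decide where to store energy before it knows what will be generated next. Stored energy decays, and it occupies storage and line capacity that later supplies might use better. Kim, Liaghat, Qin and Saberi [11] formalized this trade-off as the *Online Energy Storage Management Problem (OESMP)*, whose objective is the utility of delivered power minus its production cost.

Their main result [11, Theorem 5] treats storage units shared by all supplies, with concave utilities and convex costs. Its proof uses the online primal-dual method [4, 7]. It forms a Fenchel dual, evolves primal and dual variables by differential equations, bounds congestion by a comparison argument, and verifies a differential inequality for the conjugates of the costs. Their result for private storage rests on a separate dual solution, built in three parts across all time steps. We replace both analyses by direct comparisons with the optimum.

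### Other Related Work

Our ingredients have well-known sources. Exponential congestion penalties come from online routing [1, 2]. Maximizing a penalized objective at each arrival is studied by Eghbali and Fazel [8], and by Ray et al. [16] for procurement costs. Sadeghi et al. [17] design such penalties for packing constraints and objectives with diminishing returns. These three works are the closest to our algorithm, and their analyses go through duality; see also the tutorial [14] and the work on convex costs in [3, 5, 10].

Our telescoping sum is the classical analysis of the locally greedy algorithm for submodular functions [9, 12]. The idea of charging twice the true cost is that of Nikolakaki, Ene and Terzi [15], who use it to maximize a submodular function minus a linear one. Li, Li and Nagarajan [13] recently gave a simple analysis of greedy for online minimization with power costs. Private storage is related to online matching with budget refills [6].

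### Our Contributions

All results are in the network flow model of [11], with $n$ nodes, $T$ time steps and decay factor $\gamma\in(0,1]$. Concave utilities have slopes in a known interval $[w_{\min},w_{\max}]$ with $w_{\min}>0$. We write $\Delta_w=w_{\max}/w_{\min}$ and take logarithms to base 2.

For *private storage units* (Section 3), we prove the following versions of [11, Theorems 1 and 2], where the ratios are 3 and $O(\log\Delta_w)$.

▶ **Theorem 1.** *With private storage, renewable supplies, online demands and uniform utilities, the greedy algorithm is 2-competitive.*

▶ **Theorem 2.** *With private storage, renewable supplies, online demands and concave utilities, a deterministic online algorithm is $4(\lfloor\log\Delta_w\rfloor+1)$-competitive.*

For *public storage units* (Section 4, which is independent of Section 3), let
$$\Lambda=\log\left(4nT\gamma^{-T}\Delta_w\right).$$

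▶ **Theorem 3.** *With public storage, renewable supplies, offline demands and concave utilities, the deterministic Algorithm 1 is $4\Lambda$-competitive.*

▶ **Theorem 4 (Main theorem).** *With public storage, offline demands, concave utilities and costs $Q_s(z)=a_sz^{\rho_s}$, where $a_s\ge0$ and $\rho_s\ge\rho>1$, Algorithm 1 is $4\max\{\Lambda,4^{1/(\rho-1)}\}$-competitive.*

The ratio in [11, Theorem 5] is $O\big(\rho^{\rho/(\rho-1)}(\log n+\log\gamma^{-T}+\log\Delta_w)\big)$ for $\rho>\rho_0$. There $T$ is assumed constant, $\rho_0>1$ is any fixed number, and the hidden constant depends on $\rho_0$. Under the same conventions, Theorem 4 gives
$$O(\log n+\log\gamma^{-T}+\log\Delta_w)$$
uniformly in $\rho>\rho_0$, and so implies their theorem. Likewise, Theorem 3 implies [11, Theorem 4]. The term $\log T$, which we keep explicit, also arises in their proof before being absorbed. Appendix A, which the theorems do not need, improves our dependence on $\rho$ near 1. We do not revisit the hardness results of [11].

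The observation behind Theorem 4 is a cancellation. The greedy inequality compares *twice* the penalized utility of the algorithm's flow $x$ with the penalized utility of $x+o$, for any flow $o$. If $o$ is the optimum scaled down by $\Lambda$, then adding $o$ at most *doubles* an exponential penalty, up to a small error. The algorithm's penalty therefore cancels and never has to be estimated. Since production is charged at *twice* its cost, what remains is exactly twice the true objective.

## 2 Notations and Preliminaries

### Storage Management Problem

The network is a directed graph $G$ on $n$ nodes with finite edge capacities $C_e>0$. Some nodes $r$ hold a storage unit of capacity $L_r$. A unit starts empty and retains a fraction $\gamma$ of its content from one step to the next. Power may be discarded.

Step $i\in\{1,\dots,T\}$ has disjoint sets $S^i$ of supplies and $D^i$ of demands. Supplies or demands at different steps are distinct, even if they share a node. A supply $s$ pays $Q_s(z)$ to produce $z$ units. A renewable supply has zero cost and a generation limit.

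A demand $d$ gains $W_d(y)$ from $y$ units, where $W_d(0)=0$. We consider two classes of utilities.

- *Concave utilities:* $W_d$ is concave with slopes in $[w_{\min},w_{\max}]$.
- *Uniform utilities:* $W_d(y)=\min\{y,b_d\}$. We allow any $b_d\in[0,\infty]$, whereas [11] takes $b_d=1$.

As in [11], limits on generation or consumption can be represented by edges to auxiliary nodes. We count these nodes in $n$, which changes it by a constant factor.

### Private and Public Storage Units

A private unit is located at a renewable generator, and only that generator can charge it. A public unit accepts any power that reaches it through the network.

### Competitive Analysis

The supplies $S^i$, with their costs and limits, are revealed at step $i$. Demands are *online* if $D^i$ is also revealed then, and *offline* if all are known initially. An algorithm is *$c$-competitive* if its value $\mathsf{ALG}$ and the offline optimum $\mathsf{OPT}$ satisfy $\mathsf{ALG}\ge\mathsf{OPT}/c$ on every instance. We need no additive constant. We write $t^+=\max\{t,0\}$.

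## 3 Private Storage Units

Call a generator together with its storage unit a *site*. Fix a site and omit it from the notation. At step $i$ it holds $h_i$ units, with $h_1=0$, and can generate $g_i\ge 0$ units. It injects $u_i\in[0,g_i]$ fresh units and $v_i\in[0,\min\{h_i,\tau_-\}]$ stored units into the network. Its next level satisfies
$$0\le h_{i+1}\le\gamma\min\big\{L,\;h_i-v_i+\beta\min\{\tau_+,\,g_i-u_i\}\big\}.\tag{1}$$
Here $\tau_+$ and $\tau_-$ are the charging and discharging limits, and $\beta\in(0,1]$ is the round-trip efficiency. Stored energy is measured by what it yields on discharge. Power that would enter and leave a unit within one step can be injected directly instead, so the requirement $v_i\le h_i$ loses nothing.

A *schedule* specifies these quantities for all sites, together with a feasible flow at each step that carries the injections to the demands. Schedules form a convex set. Removing flow along a path and lowering the corresponding injection preserves feasibility.

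### 3.1 Uniform Utilities

**Greedy Algorithm.** At each step, deliver as much power as possible, giving at most $b_d$ to each demand $d$. Then store as much as possible, so that the upper bound in (1) is attained.

This is the algorithm of [11]. Below, unstarred quantities belong to greedy. Starred quantities belong to an optimal schedule, which we may assume also gives at most $b_d$ to each $d$. The *shortfall* $\sigma_i=(v_i^*-h_i)^+$ is the part of the optimal discharge that greedy cannot copy.

▶ **Lemma 5.** *At every site, $\sum_i\sigma_i\le\sum_i(u_i+v_i)$.*

**Proof.** Let $\delta_i=(h_i^*-h_i)^+$. We have $\sigma_i\le v_i^*$, and $\sigma_i\le\delta_i$ because $v_i^*\le h_i^*$. The level after a step with no injection,
$$M_i(h)=\gamma\min\{L,\;h+\beta\min\{\tau_+,g_i\}\},$$
is nondecreasing and 1-Lipschitz in $h$. Hence (1) gives
$$h_{i+1}^*\le M_i(h_i^*-v_i^*)\le M_i(h_i+\delta_i-\sigma_i)\le M_i(h_i)+\delta_i-\sigma_i.$$
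Greedy attains the bound in (1), so $h_{i+1}\ge M_i(h_i)-u_i-v_i$. Subtracting, and noting that the resulting bound is nonnegative, we get
$$\delta_{i+1}\le\delta_i-\sigma_i+u_i+v_i.$$
Sum over $i$, using $\delta_1=0$ and $\delta_{T+1}\ge0$. ◀

**Proof of Theorem 1.** At step $i$, greedy could inject $u_i^*$ fresh units and $v_i^*-\sigma_i$ stored units at each site, and route them along a subflow of the optimal flow. It therefore delivers at least as much as the optimum at that step, less the total shortfall. By Lemma 5, the shortfall over all sites and steps is at most greedy's total injection, which equals $\mathsf{ALG}$. Thus $\mathsf{ALG}\ge\mathsf{OPT}-\mathsf{ALG}$. ◀

### 3.2 Concave Utilities

We group marginal utilities by powers of two, as in [11], and average the resulting schedules.

**Proof of Theorem 2.** Let $J=\lfloor\log\Delta_w\rfloor+1$. For $0\le k<J$, let $w_k=2^kw_{\min}$ and $b_{d,k}=\sup\{t\ge0:W_d'(t)\ge w_k\}$, using right derivatives and $\sup\emptyset=0$.

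The slope of $W_d$ is at least $w_k$ on $[0,b_{d,k})$. Conversely, each slope $W_d'(t)$ lies in some interval $[w_k,2w_k)$, and then $t\le b_{d,k}$. Integrating gives
$$\max_k\, w_k\min\{y,b_{d,k}\}\;\le\;W_d(y)\;\le\;2\sum_kw_k\min\{y,b_{d,k}\}.\tag{2}$$

Simulate $J$ copies of greedy, where copy $k$ uses the limits $b_{d,k}$, and execute the average of their schedules. Let $A_k$ be the total delivery of copy $k$, and let $y_d^*$ be the optimal deliveries for the utilities $W_d$. Theorem 1 gives $A_k\ge\frac12\sum_d\min\{y_d^*,b_{d,k}\}$. By concavity and (2),
$$\mathsf{ALG}\ge\frac1J\sum_kw_kA_k\ge\frac1{2J}\sum_d\sum_kw_k\min\{y_d^*,b_{d,k}\}\ge\frac{\mathsf{OPT}}{4J}.\qquad◀$$

## 4 Public Storage Units

### Time-Expanded Graph

We use the path formulation of [11]. Take one copy of $G$ for each step. Join consecutive copies of each storage node $r$ by a forward edge of capacity $L_r$ that multiplies its flow by $\gamma$. Let $P^i$ be the set of simple paths from a supply in $S^i$ to any demand, and let $P=\bigcup_iP^i$.

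Of one unit sent along a path $p$, an amount $\gamma(p,e)$ enters the edge $e\in p$, and an amount $\gamma(p)$ reaches the demand. We use only that each path has between 1 and $nT$ edges, and that
$$\gamma^T\le\gamma(p)\le\gamma(p,e)\le1.$$

A *flow* is any vector $x\in\mathbb R_{\ge0}^P$. Its edge usage, utility and cost are
$$f_e(x)=\sum_{p\ni e}\gamma(p,e)x_p,\qquad U(x)=\sum_dW_d\Big(\sum_{p\text{ to }d}\gamma(p)x_p\Big),\qquad Q(x)=\sum_sQ_s\Big(\sum_{p\text{ from }s}x_p\Big).$$
Its *load* is $\max_ef_e(x)/C_e$. The problem is to maximize $U-Q$ over flows of load at most 1. Note that $U$ is concave and nondecreasing, with $U(0)=0$.

We write $x^i$ for the part of $x$ supported on $P^i$, and $x^{<i}$ and $x^{\le i}$ for the partial sums of these parts. Each supply belongs to one step, so $Q(x)=\sum_iQ(x^i)$.

### 4.1 Penalized Greedy Algorithm

Let $\varepsilon=w_{\min}\gamma^T/(2nT)$. Then $\varepsilon2^\Lambda=2w_{\max}$, and every flow $v$ satisfies
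$$\varepsilon\sum_ef_e(v)\le\tfrac12w_{\min}\gamma^T\sum_pv_p\le\tfrac12U(v).\tag{3}$$
Define the penalty and the penalized utility by
$$\Phi(x)=\frac\varepsilon\Lambda\sum_eC_e\left(2^{\Lambda f_e(x)/C_e}-1\right),\qquad H(x)=U(x)-\Phi(x).$$

> **Algorithm 1.** At step $i$, commit to a flow $x^i$ that maximizes
> $$H(x^{<i}+v)-2Q(v)$$
> over all flows $v$ supported on $P^i$.

A maximizer exists because the objective is continuous, $U$ grows at most linearly, and $\Phi$ grows exponentially. Since demands are offline, this convex program involves only data known at step $i$. Its paths use only edges at step $i$ or later, so the algorithm is online.

▶ **Lemma 6.** *Suppose every $Q_s$ is continuous and nondecreasing, with $Q_s(0)=0$. Then the output $x$ of Algorithm 1 has load at most 1, and for every flow $o$ of load at most $1/\Lambda$,*
$$U(x)-Q(x)\ge\tfrac14U(o)-Q(o).$$

**Proof.** We establish three claims.

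▶ **Claim 7.** *The load of $x$ is at most 1.*

Otherwise, consider the first step $i$ at which $f_e(x^{\le i})>C_e$ for some edge $e$. Some path $p\in P^i$ through $e$ has $x_p>0$. Decrease $x_p$ by an amount $\delta>0$ small enough that $e$ remains overloaded. The cost does not increase, and the utility falls by at most $w_{\max}\gamma(p)\delta$. The penalty falls by at least
$$\varepsilon2^\Lambda(\ln2)\,\gamma(p,e)\,\delta>w_{\max}\gamma(p)\delta.$$
This contradicts the choice of $x^i$.

▶ **Claim 8.** $2H(x)-2Q(x)\ge H(x+o)-2Q(o)$.

Each summand of $H$ is a concave function of one linear form with nonnegative coefficients. Hence, for a fixed flow $v$, the increment $H(a+v)-H(a)$ is nonincreasing in each coordinate of $a$. The algorithm could have chosen $o^i$ at step $i$, and $x^{<i}\le x+o^{<i}$. Therefore
$$\begin{aligned}H(x^{\le i})-H(x^{<i})-2Q(x^i)&\ge H(x^{<i}+o^i)-H(x^{<i})-2Q(o^i)\\&\ge H(x+o^{\le i})-H(x+o^{<i})-2Q(o^i).\end{aligned}$$
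Since $H(0)=0$, summing over $i$ gives $H(x)-2Q(x)\ge H(x+o)-H(x)-2Q(o)$.

▶ **Claim 9.** $\Phi(x+o)\le2\Phi(x)+\varepsilon\sum_ef_e(o)$.

For $a\ge0$ and $b\in[0,1]$, convexity gives $2^b\le1+b$, so
$$2^{a+b}-1=2^b(2^a-1)+(2^b-1)\le2(2^a-1)+b.$$
Apply this with $a=\Lambda f_e(x)/C_e$ and $b=\Lambda f_e(o)/C_e$, multiply by $\varepsilon C_e/\Lambda$, and sum over $e$.

To finish, substitute $H=U-\Phi$ in Claim 8 and apply Claim 9. The terms $2\Phi(x)$ cancel, leaving
$$2U(x)-2Q(x)\;\ge\;U(x+o)-\varepsilon\sum_ef_e(o)-2Q(o)\;\ge\;\tfrac12U(o)-2Q(o).$$
The last inequality uses $U(x+o)\ge U(o)$ and (3). ◀

### 4.2 Concave Utilities and Convex Costs

Both theorems follow by scaling down an optimal flow $x^*$.

**Proof of Theorem 3.** Here $Q=0$. Lemma 6 with $o=x^*/\Lambda$ and the concavity of $U$ give $\mathsf{ALG}\ge U(x^*/\Lambda)/4\ge\mathsf{OPT}/(4\Lambda)$. ◀

**Proof of Theorem 4.** Let $K=\max\{\Lambda,4^{1/(\rho-1)}\}$ and $o=x^*/K$. Then $o$ has load at most $1/\Lambda$, and
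$$U(o)\ge\frac{U(x^*)}K,\qquad Q(o)\le\frac{Q(x^*)}{K^\rho}\le\frac{Q(x^*)}{4K}.$$
Lemma 6 gives
$$\mathsf{ALG}\ge\frac{U(x^*)-Q(x^*)}{4K}=\frac{\mathsf{OPT}}{4K}.\qquad◀$$

## A Exponents Close to One

The statement of [11, Theorem 5] leaves the dependence on $\rho_0$ unspecified. Tracking constants in its proof gives a ratio of order $\Lambda/(\rho-1)$ as $\rho\to1$, whereas the bound in Theorem 4 grows exponentially in $1/(\rho-1)$. If $\rho$ is known in advance, a change of parameters gives $O(\Lambda+1/(\rho-1))$.

▶ **Proposition 10.** *In the setting of Theorem 4, suppose that $\rho\in(1,2]$ is known in advance, and let $\eta=(\rho-1)/2$. Then a deterministic online algorithm is $2K$-competitive, where $K=\max\{\Lambda+\log(1/\eta),\,1/\eta\}$.*

**Proof.** Run Algorithm 1 with $\eta\varepsilon$ in place of $\varepsilon$, with $\Lambda+\log(1/\eta)$ in place of $\Lambda$, and with $(1+\eta)Q$ in place of $2Q$. The product $\varepsilon2^\Lambda$ is unchanged, so the proofs of Claims 7–9 apply with these substitutions.

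Take $o=x^*/K$. Combining Claims 8 and 9 as before, and applying (3) to $x^*$, gives
$$2U(x)-(1+\eta)Q(x)\ge U(x+o)-\frac{\eta}{2K}U(x^*)-\frac{1+\eta}{K^\rho}Q(x^*).$$
By monotonicity, concavity and $1/K\le\eta$,
$$U(x+o)\ge U\Big(\big(1-\tfrac1K\big)x+\tfrac1Kx^*\Big)\ge(1-\eta)U(x)+\tfrac1KU(x^*).$$
Since $K\ge3$ and $\eta\le1/2$, we also have
$$(1+\eta)K^{1-\rho}\le\exp(\eta-2\eta)\le1-\eta/2.$$
Together these yield $(1+\eta)\,\mathsf{ALG}\ge(1-\eta/2)\,\mathsf{OPT}/K$. The proposition follows because $(1+\eta)/(1-\eta/2)\le2$. ◀
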